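\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\BB}{\mathbf{B}}
\newcommand{\BC}{\mathbf{C}}
\newcommand{\BD}{\mathbf{D}}
\newcommand{\BF}{\mathbf{F}}
\newcommand{\BG}{\mathbf{\Gamma}}
\newcommand{\BI}{\mathbf{I}}
\newcommand{\BK}{\mathbf{K}}
\newcommand{\BM}{\mathbf{M}}
\newcommand{\BP}{\mathbf{P}}
\newcommand{\BQ}{\mathbf{Q}}
\newcommand{\BV}{\mathbf{V}}
\newcommand{\BY}{\mathbf{Y}}
\newcommand{\Hb}{\overline{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\toP}{\underset{\Prob}{\to}}
\newcommand{\tod}{\underset{d}{\to}}
\DeclareMathOperator{\Tr}{Tr}
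\DeclareMathOperator{\diag}{diag}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Largest eigenvalues of the Elliptic Volatility Model: sharp conditions on the noise and the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the largest eigenvalues of $X^*X$ for the $T\times S$ matrix $X=\Sigma Z$, where $\Sigma$ is diagonal with i.i.d.\ regularly varying entries of tail exponent $\alpha>0$ and the noise $Z$ is independent of $\Sigma$. A Fr\'echet limit was known for $S$ proportional to $T$ and noise with all moments. For i.i.d.\ noise entries with mean 0 and variance 1, and any $S\to\infty$, we find necessary and sufficient conditions for this limit. If $T/S\to y\in(0,\infty)$ and the volatility has a pure power tail, the conditions always hold for $\alpha\le2$, and for $\alpha>2$ they reduce to $\Prob(|Z_{11}|>x)=o(x^{-4\alpha/(\alpha+2)})$. In that setting they also imply that the top $o(T)$ eigenvalues are uniformly asymptotic to $S$ times the ordered squared volatilities, and for continuously distributed volatility we obtain the asymptotic law of the largest eigenvalue even when they fail. Finally, for noise with i.i.d.\ non-zero rows of any distribution and dimension, we characterise when the top eigenvalues are asymptotic to the largest squared row lengths.
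\end{abstract}

\section{Introduction}

The largest eigenvalues of a sample covariance matrix are commonly read as evidence of correlations in the data. For heavy-tailed data this can be misleading, because a single observation can create a large eigenvalue. In this paper we determine when this happens in a random matrix ensemble that models stock returns.

In this model the return of stock $s$ at time $t$ is $\sigma_tZ_{t,s}$. The volatility $\sigma_t$ is shared by all stocks, and $Z_{t,s}$ is the noise. Empirical returns have power-law tails with exponent near 3 \cite{GGPS03}, and the model reproduces this cubic law through the tail of $\sigma_t$. The case of Student volatility and Gaussian noise was studied in \cite{BBP07}. We take our terminology from Maltsev and Malysheva \cite{MM24}, but allow more general noise.

\begin{definition}\label{d:model}
Let $\sigma$ be a real random variable such that $\Hb(a):=\Prob(\sigma^2>a)$ is regularly varying at infinity with index $-\alpha/2$, where $\alpha>0$. For each $T$ let $\z$ be a random vector in $\R^S$, $S=S_T$, independent of $\sigma$. The \textbf{Elliptic Volatility Matrix (EVM)} is the $T\times S$ matrix $\X=\mathbf{\Sigma}\mathbf{Z}$ with rows
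\[
\x_t=\sigma_t\z_t,\qquad t\le T,
\]
where the pairs $(\sigma_t,\z_t)$ are independent copies of $(\sigma,\z)$. We call the noise \textbf{standard} if $S\to\infty$ and the coordinates of $\z$ are independent copies of a fixed random variable $Z$ with mean 0 and variance 1. We say that $\sigma$ has a \textbf{pure power tail} if $\Hb(a)\sim ca^{-\alpha/2}$ for some $c>0$.
\end{definition}

We write $\lambda_1\ge\lambda_2\ge\dots$ for the eigenvalues of $\X^*\X$. The non-zero ones are those of $\mathbf{\Sigma}\mathbf{Z}\mathbf{Z}^*\mathbf{\Sigma}$. Let $R_t:=\|\x_t\|^2$, and let $R_{(k)}$ and $\sigma^2_{(k)}$ be the $k$th largest of the $R_t$ and of the $\sigma_t^2$. All three sequences are continued by zeros. For large real $n$ put $a_n:=\inf\{a>0:\Hb(a)\le1/n\}$. Then $n\Hb(a_n)\to1$, and $a_n$ is regularly varying with index $2/\alpha$. For this and other facts on regular variation we refer to \cite[Section 1.5]{BGT87}.

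Our starting point is the Fr\'echet law
\begin{equation}\label{e:frechet}
\frac{\lambda_1}{Sa_T}\tod\xi,\qquad \Prob(\xi\le x)=\exp(-x^{-\alpha/2}).
\end{equation}
It is Theorem 3.1 of \cite{MM24}, where $0<\alpha<4$, $\alpha\ne2$, $T/S\to y\in(0,\infty)$, and the noise is standard with all moments finite. Ding, Xie, Yu and Zhou \cite{DXYZ23} cover $\alpha\ge4$ by means of local laws. They allow a bounded population covariance and treat any fixed number of eigenvalues. Xie \cite{Xie26} also obtains a version conditional on the noise. In these works $S$ is comparable to $T$, and the noise has all moments or is built from the uniform law on a sphere.

For matrices with i.i.d.\ regularly varying entries of tail exponent below 4, the top eigenvalues follow the largest entries or the longest rows \cite{ABP09,HM17}. There are extensions to linear processes \cite{DPS14} and to stochastic volatility fields \cite{HM19}, and the competition between the tails of the volatility and of the noise was examined for fixed $S$ in \cite{JMRX18}. In another direction, Tikhomirov \cite{Tik18} proved that $\lambda_1\le C(R_{(1)}+T)$ with high probability when $T\ge2S$ and the rows are i.i.d., centred and isotropic, with one-dimensional marginals bounded in $L^p$ for some $p>2$. After a truncation, his bound can be used to compare $\lambda_k$ with $R_{(k)}$ in our model when $\alpha>2$, the noise has more than two moments and $S$ is comparable to $T$. Our comparison needs none of these restrictions.

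The first object of this paper is that comparison. Theorem \ref{t:comparison} is a non-asymptotic inequality between all eigenvalues and all row lengths, whose constants depend neither on the dimension nor on the noise. From it we derive a necessary and sufficient condition for $\lambda_k/R_{(k)}\to1$ to hold for every fixed $k$ (Theorem \ref{t:criterion}). The only assumption on the noise there is $T\Prob(\z\ne0)\to\infty$. For instance, the condition holds for i.i.d.\ symmetric entries of any fixed non-zero law when $T=O(S)$ (Theorem \ref{t:symmetric}).

The second object is the law \eqref{e:frechet} itself. For standard noise, every $\alpha>0$ and every growth rate of $S$, Theorem \ref{t:main} gives two conditions which together are necessary and sufficient for it. For proportional dimensions and a pure power tail, finite variance is enough if $\alpha\le2$, while for $\alpha>2$ the law holds exactly when
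\begin{equation}\label{e:threshold}
\lim_{x\to\infty}x^{4\alpha/(\alpha+2)}\,\Prob(|Z|>x)=0 .
\end{equation}
For the cubic law the critical exponent is $12/5$. In the same setting we show that whenever \eqref{e:frechet} holds, the top $o(T)$ eigenvalues all follow the ordered volatilities (Theorem \ref{t:tail}). If $\Hb$ is continuous, we also find the asymptotic distribution of each $\lambda_k$ whether or not \eqref{e:threshold} holds.

Lastly, we consider volatility clustering and the leverage effect, whose modelling is left to future work in \cite{MM24}. The two conditions remain sufficient for the approximation of $\lambda_k$ by $S\sigma_{(k)}^2$ on the scale $Sa_T$ when the $\sigma_t$ keep their common law but depend on the past in an arbitrary way (Theorem \ref{t:leverage}).

As in most of the works above, we treat long and short rows separately. The bounds of \cite{MM24} use a row sum norm and a Frobenius norm, and stop at $\alpha=4$. We instead sort the short rows into dyadic classes by length, and apply to each class the dimension-free exponential bound of Hsu, Kakade and Zhang \cite{HKZ11}. Whatever the noise is, the expected size of the $j$th class grows at most exponentially in $j$. The usual logarithmic loss in matrix concentration is then of order $j$, and it is summable against the squared lengths, which are of order $2^{-j}$.

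Section \ref{s:rows} contains the comparison inequality and the results for general noise. Section \ref{s:max} treats standard noise, and Section \ref{s:dep} treats dependent volatility and correlated stocks. Estimates on a single row are collected in the Appendix.

\section{Eigenvalues and row lengths of the Elliptic Volatility Matrix}\label{s:rows}

We first let the rows $\x_1,\dots,\x_T\in\R^S$ be any random vectors adapted to a filtration $(\mathcal F_t)$, and write $\Exp_{t-1}$ for the expectation given $\mathcal F_{t-1}$. Vectors are regarded as columns, so that $\X^*\X=\sum_t\x_t\x_t^*$. We use $\|\cdot\|$ for the Euclidean and operator norms and $\preceq$ for the positive semi-definite order. For a symmetric matrix $\BV$, let $\nu(\BV,x)$ be the number of its eigenvalues larger than $x$. Put $\phi(x):=e^x-1-x$.

We will use the following consequence of Lieb's concavity theorem, due to Tropp \cite{Tro11}; see also \cite[Lemma 1]{HKZ11}.

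\begin{theorem}\label{t:tropp}
If $\BY_1,\dots,\BY_T$ are bounded, adapted, symmetric $S\times S$ random matrices, then
\[
\Exp\Tr\exp\Big(\sum_t\BY_t-\sum_t\log\Exp_{t-1}e^{\BY_t}\Big)\le S .
\]
\end{theorem}

The next lemma is the argument of \cite[Theorem 2]{HKZ11}, used here to count eigenvalues.

\begin{lemma}\label{l:count}
Let $\BY_t$ be adapted with $0\preceq\BY_t\preceq\ell\BI$. Put $\BY=\sum_t\BY_t$ and $\BM=\sum_t\Exp_{t-1}\BY_t$. For $\delta,v>0$ and either sign,
\[
\Exp\,\nu\Big(\pm(\BY-\BM)-\frac{\phi(\delta)}{\delta}\BM,\ \frac{v\ell}{\delta}\Big)\le\frac{\phi(\delta)}{\phi(v)}\,\frac{\Exp\Tr\BY}{\ell}.
\]
\end{lemma}

\begin{proof}
We may assume $\ell=1$. By convexity and $\phi(-\delta)\le\phi(\delta)$, we have $e^{\pm\delta x}-1\le(\pm\delta+\phi(\delta))x$ on $[0,1]$. Hence
\[
\log\Exp_{t-1}e^{\pm\delta\BY_t}\preceq\Exp_{t-1}e^{\pm\delta\BY_t}-\BI\preceq(\pm\delta+\phi(\delta))\Exp_{t-1}\BY_t .
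\]
Let $\BV:=\pm\delta(\BY-\BM)-\phi(\delta)\BM$. Since $\Tr\exp$ is monotone, Theorem \ref{t:tropp} gives $\Exp\Tr e^{\BV}\le S$. Also $\Exp\Tr\BV=-\phi(\delta)\Exp\Tr\BY$. Therefore $\Exp\Tr\phi(\BV)\le\phi(\delta)\Exp\Tr\BY$. The function $\phi$ is non-negative on $\R$ and increasing on $[0,\infty)$, so $\nu(\BV,v)\le\Tr\phi(\BV)/\phi(v)$.
\end{proof}

\subsection{A dimension-free comparison}

Let $\bu_t:=\x_t/\|\x_t\|$, with $\bu_t=0$ if $\x_t=0$. For $b>0$ define
\begin{equation}\label{e:NK}
N(b):=\sum_{t=1}^T\Prob(R_t>b),\qquad
\BK(b):=\sum_{t=1}^T\Exp_{t-1}\big[\min(R_t/b,1)\,\bu_t\bu_t^*\big].
\end{equation}
Thus $N(b)$ is the expected number of rows above level $b$, and $\|\BK(b)\|$ measures how much the rows accumulate in one direction. We assume only that for some $C_0,\gamma>0$
\begin{equation}\label{e:doubling}
N(\eta b)\le C_0\eta^{-\gamma}N(b)\qquad\text{for all }b>0,\ 0<\eta\le1 .
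\end{equation}
By Lemma \ref{l:potter}, every EVM satisfies \eqref{e:doubling} for any $\gamma>\alpha/2$, with $C_0$ depending only on $\Hb$ and $\gamma$.

\begin{theorem}\label{t:comparison}
Assume \eqref{e:doubling}. Let $b>0$, $0<\eps<1$ and $0<\kappa\le\eps/8$, and let $\Omega:=\{\|\BK(b)\|\le\kappa\}$. There is a random integer $r\ge0$ such that
\begin{equation}\label{e:comparison}
\lambda_{k+r}\le(1+\eps)R_{(k)}+\eps b,\qquad
\lambda_k\ge(1-\eps)R_{(k+r)}-\eps b\qquad\text{for all }k\ge1,
\end{equation}
and
\[
\Exp[r;\Omega]\le C\eps^{-\gamma-3}\kappa N(b),
\]
where $C$ depends only on $C_0$ and $\gamma$.
\end{theorem}

We deal with the short rows first. Fix $L>0$ and put $\ell_j:=2^{-j}L$ and
\[
\BF_j:=\sum_t\x_t\x_t^*\one_{\{\ell_{j+1}<R_t\le\ell_j\}},\qquad
\BM_j:=\sum_t\Exp_{t-1}\big[\x_t\x_t^*\one_{\{\ell_{j+1}<R_t\le\ell_j\}}\big].
\]
Let $\BF:=\sum_{j\ge0}\BF_j$ and $\BM:=\sum_{j\ge0}\BM_j$.

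\begin{lemma}\label{l:short}
Assume \eqref{e:doubling}. Let $0\le\theta<1$, $\delta>0$, $\delta_j:=2^{-\theta j}\delta$ and $\BQ:=\sum_{j\ge0}\delta_j^{-1}\phi(\delta_j)\BM_j$. There is $C_1=C_1(C_0,\gamma,\theta)\ge1$ such that for $v\ge2$ and either sign
\[
\Exp\,\nu\big(\pm(\BF-\BM)-\BQ,\ C_1vL/\delta\big)\le C_1e^{\delta-v}N(L).
\]
\end{lemma}

\begin{proof}
Put $v_j:=v+(\gamma+1)j$ and $\BV_j:=\pm(\BF_j-\BM_j)-\delta_j^{-1}\phi(\delta_j)\BM_j$. We have $\Exp\Tr\BF_j\le\ell_jN(\ell_{j+1})$ and $\phi(v_j)\ge e^{v_j}/2$. Lemma \ref{l:count} and \eqref{e:doubling} give
\[
\sum_j\Exp\,\nu(\BV_j,v_j\ell_j/\delta_j)\le2C_0e^{\delta-v}N(L)\sum_je^{-(\gamma+1)j}2^{(j+1)\gamma}\le C_1e^{\delta-v}N(L).
\]
The quadratic form of $\BV_j$ is at most $v_j\ell_j/\delta_j$ on the unit vectors of a subspace of codimension $\nu(\BV_j,v_j\ell_j/\delta_j)$. On the unit vectors of the intersection of these subspaces, the form of $\sum_j\BV_j$ is at most
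\[
\frac L\delta\sum_jv_j2^{-(1-\theta)j}\le\frac{C_1vL}{\delta}.
\]
The min-max principle finishes the proof.
\end{proof}

For the long rows we put $\mathcal I:=\{t:R_t>L\}$ and
\[
\BB:=\sum_{t\in\mathcal I}\x_t\x_t^*,\qquad \BD:=\diag(R_t)_{t\in\mathcal I},\qquad
\BG:=\big(\langle\bu_s,\bu_t\rangle\one_{\{s\ne t\}}\big)_{s,t\in\mathcal I}.
\]
Then $\X^*\X=\BB+\BF$, and $\BB$ has the same non-zero eigenvalues as the Gram matrix $\BD^{1/2}(\BI+\BG)\BD^{1/2}$.

\begin{proof}[Proof of Theorem \ref{t:comparison}]
Apply Lemma \ref{l:short} with
\[
\theta=0,\qquad e^\delta=\frac{\eps}{2\kappa}\ge4,\qquad v=2\delta,\qquad L=\frac{\eps b}{4C_1}.
\]
Then $C_1vL/\delta=\eps b/2$ and $N(L)\le C\eps^{-\gamma}N(b)$. Since $L\le b$, we have $\BM\preceq b\BK(b)$. So on $\Omega$
\[
\BM+\BQ=\frac{e^\delta-1}{\delta}\BM\preceq\frac{\eps b}{2}\BI .
\]
It follows that $r_1:=\nu(\BF,\eps b)$ satisfies
\[
\Exp[r_1;\Omega]\le C_1e^{-\delta}N(L)\le C\eps^{-\gamma-1}\kappa N(b).
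\]

Next, let $\Omega_t$ be the event that the sum of the first $t$ terms of $\BK(b)$ has norm at most $\kappa$. These events decrease in $t$, $\Omega_t\in\mathcal F_{t-1}$, and $\Omega_T=\Omega$. The matrix $\BP_t:=\Exp_{t-1}[\bu_t\bu_t^*\one_{\{R_t>L\}}]$ is at most $b/L$ times the $t$th term of $\BK(b)$. Hence $\|\sum_t\one_{\Omega_t}\BP_t\|\le\kappa b/L$, and
\[
\Exp[\Tr\BG^2;\Omega]\le2\sum_{s<t}\Exp\big[\one_{\{R_s>L\}}\one_{\Omega_t}\,\bu_s^*\BP_t\bu_s\big]
\le\frac{2\kappa b}{L}N(L)\le C\eps^{-\gamma-1}\kappa N(b).
\]
Let $r_2\le\eps^{-2}\Tr\BG^2$ be the number of eigenvalues of $\BG$ outside $[-\eps,\eps]$. Then $r:=r_1+r_2$ satisfies the required bound.

Up to a matrix of rank $r_2$, the Gram matrix lies between $(1-\eps)\BD$ and $(1+\eps)\BD$. With eigenvalues continued by zeros, $R_{(k)}-L\le\lambda_k(\BD)\le R_{(k)}$ for all $k$. Weyl's inequalities now give
\[
\lambda_{k+r}\le\lambda_{k+r_2}(\BB)+\lambda_{r_1+1}(\BF)\le(1+\eps)R_{(k)}+\eps b
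\]
and $\lambda_k\ge\lambda_k(\BB)\ge(1-\eps)\lambda_{k+r_2}(\BD)\ge(1-\eps)R_{(k+r)}-\eps b$.
\end{proof}

\subsection{A criterion for arbitrary noise}

We return to Definition \ref{d:model} and use the filtration generated by the rows. We write $\x,R,\bu$ for $\x_1,R_1,\bu_1$. The matrix $\BK(b)$ is now deterministic, and we set
\[
\kappa(b):=\|\BK(b)\|=T\,\Big\|\Exp\frac{\x\x^*}{\max(\|\x\|^2,b)}\Big\|,\qquad
b_m:=\inf\{b>0:N(b)\le m\}.
\]
Both depend on $T$. Suppose that $T\Prob(\z\neq0)\to\infty$. For fixed $m$ and large $T$ we then have $b_m>0$ and $N(b_m)\le m<N(b_m/2)$. Chebyshev's inequality for the number of rows above $b_m/2$ gives
\begin{equation}\label{e:lowerR}
\Prob(R_{(k)}\le b_m/2)\le\frac{m}{(m-k)^2}\qquad(m>k).
\end{equation}

\begin{theorem}\label{t:criterion}
Let $\X$ be an EVM with $T\Prob(\z\ne0)\to\infty$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\kappa(b_m)\to0$ as $T\to\infty$ for every fixed $m\ge1$.
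\item[(ii)] $\lambda_k/R_{(k)}\toP1$ for every fixed $k$.
\item[(iii)] $\lambda_k/R_{(k)}\toP1$ for $k=1$ and $k=2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (i) and apply Theorem \ref{t:comparison} with $b=b_m$ and $\kappa=\kappa(b_m)$. Then $\Prob(r\ge1)\to0$. If $r=0$ and $R_{(k)}>b_m/2$, then $|\lambda_k-R_{(k)}|\le3\eps R_{(k)}$. Since $m$ and $\eps$ are arbitrary, \eqref{e:lowerR} gives (ii). Clearly (ii) implies (iii).

Assume (iii). Fix $m$ and $0<\eta<1$, and write $b=b_m$. By \eqref{e:doubling}, $N(\eta b)$ is bounded, so $\Prob(R_{(1)}\le\eta b)=(1-N(\eta b)/T)^T$ is bounded away from zero for large $T$. The case $k=1$ therefore implies
\begin{equation}\label{e:conditional}
\Prob\big(\lambda_1\le2\eta b\ \big|\ R_{(1)}\le\eta b\big)\to1 .
\end{equation}
Put $\BM:=T\Exp[\x\x^*;R\le\eta b]$ and $\BP:=T\Exp[\bu\bu^*;R>\eta b]$, so that $\kappa(b)\le\|\BM\|/b+\|\BP\|$.

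Let $\bw$ be a top unit eigenvector of $\BM$. Given $R_{(1)}\le\eta b$, the rows are still i.i.d., and $\sum_t\langle\x_t,\bw\rangle^2$ has mean $\mu\ge\|\BM\|$ and variance at most $\eta b\mu$. If $\|\BM\|\ge8\eta b$, Chebyshev's inequality gives $\lambda_1\ge\mu/2\ge4\eta b$ with conditional probability at least $1/2$. By \eqref{e:conditional}, we conclude that $\|\BM\|<8\eta b$ for large $T$.

To bound $\BP$, fix $0<\delta<1$ and put $\eta':=\eta\delta/4$ and
\[
p_T:=\Prob\big(R_1>\eta b,\ R_2>\eta b,\ \langle\bu_1,\bu_2\rangle^2\ge\delta\big).
\]
For $s<t$ let $E_{s,t}$ be the event that rows $s$ and $t$ have these three properties, all other rows have $R_i\le\eta'b$, and $\|\sum_{i\ne s,t}\x_i\x_i^*\|\le2\eta'b$. These events are disjoint. By independence and \eqref{e:conditional} for $\eta'$, each has probability at least $c'p_T$ for large $T$, where $c'>0$ does not depend on $T$.

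On $E_{s,t}$, the Gram matrix of $\x_s$ and $\x_t$ has determinant at most $(1-\delta)R_{(1)}R_{(2)}$ and top eigenvalue at least $R_{(1)}$. Hence
\[
\lambda_2\le(1-\delta)R_{(2)}+2\eta'b\le(1-\delta/2)R_{(2)}.
\]
The case $k=2$ thus forces $T^2p_T\to0$. Now
\[
\|\BP\|^2\le\Tr\BP^2=T^2\Exp\big[\langle\bu_1,\bu_2\rangle^2;R_1>\eta b,R_2>\eta b\big]\le\delta N(\eta b)^2+T^2p_T .
\]
As $\delta$ is arbitrary, $\|\BP\|\to0$. So $\limsup\kappa(b)\le8\eta$ for every $\eta$, which is (i).
\end{proof}

\subsection{Symmetric noise without moment assumptions}

We call the noise \emph{symmetric} if the law of $\z$ is invariant under permutations of the coordinates and under changes of sign of single coordinates. Examples are i.i.d.\ symmetric entries and spherically symmetric vectors. For such noise we can go beyond the range of Theorem \ref{t:criterion} by subtracting
\[
c_T:=\frac TS\,\Exp\min(R,b_{\sqrt S}).
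\]

\begin{theorem}\label{t:symmetric}
Let $\X$ be an EVM with symmetric noise, $T\Prob(\z\ne0)\to\infty$ and $S\to\infty$. If $\alpha\ge4$, assume also that $S\ge T^{1-4/\alpha+\eps_0}$ for some $\eps_0>0$ and all large $T$. Then for every fixed $k$
\[
\frac{\lambda_k-c_T}{R_{(k)}}\toP1 .
\]
If $T=O(S)$, the same holds with $c_T$ replaced by $0$.
\end{theorem}

\begin{proof}
Fix $m>k$ and $0<\eta<1/4$, and split the rows at $L:=\eta b_m$. Note that $N(L)\le C_0\eta^{-\gamma}m$. By symmetry, every matrix of the form $\Exp[f(R)\bu\bu^*]$ is a multiple of $\BI$, and so it is determined by its trace. In particular $\|\BM_j\|\le\ell_jN(\ell_{j+1})/S$ and
\[
\BM=\frac1S\Big(\int_0^LN(x)\,dx-LN(L)\Big)\BI,\qquad\text{while}\qquad c_T=\frac1S\int_0^{b_{\sqrt S}}N(x)\,dx .
\]
For large $T$ we have $N(L)\le\sqrt S$. Thus $b_{\sqrt S}\le L$ and $\|\BM-c_T\BI\|\le L/\sqrt S$.

We apply Lemma \ref{l:short} with $\delta=1$ and $v=\eta^{-1/2}$. Since $\phi(x)\le x^2$ on $[0,1]$,
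\[
\|\BQ\|\le\frac LS\sum_{j\ge0}2^{-(1+\theta)j}\min\big(T,C2^{\gamma j}\big),
\]
with $C$ independent of $T$. If $\alpha<4$, choose $\gamma$ and $\theta$ with $\alpha/2<\gamma<1+\theta<2$. The sum is then bounded. If $\alpha\ge4$, the sum is $O(T^{1-(1+\theta)/\gamma})$, which is $o(S)$ when $\theta$ is close to $1$ and $\gamma$ is close to $\alpha/2$. In both cases $\|\BQ\|=o(L)$. Using both signs in the lemma, we get
\[
\|\BF-c_T\BI\|\le\big(C_1\sqrt\eta+o(1)\big)b_m
\]
outside an event of probability at most $2C_0C_1m\,\eta^{-\gamma}e^{1-1/\sqrt\eta}$.

For the long rows, symmetry gives $\Exp\Tr\BG^2\le N(L)^2/S\to0$. When $R_{(k)}>b_m/2$ and $k\le S$, Weyl's inequalities give
\[
|\lambda_k-c_T-R_{(k)}|\le\|\BG\|R_{(k)}+\|\BF-c_T\BI\| .
\]
We let $T\to\infty$, then $\eta\to0$, then $m\to\infty$, and use \eqref{e:lowerR}. The last assertion follows in the same way, because $c_T\le TL/S=O(\eta b_m)$ when $T=O(S)$.
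\end{proof}

\section{Statistics of the largest eigenvalues}\label{s:max}

We now turn to standard noise. Put $h(a):=\Exp\min(\sigma^2/a,1)$ and, with $Z$ independent of $\sigma$,
\begin{equation}\label{e:Psi}
\Psi(x):=T\Hb(x/S)+TS\,\Prob\big(\sigma^2Z^2>x,\ Z^2>S\big).
\end{equation}
The first term counts rows that are long because the volatility is large. The second counts rows that are long because of one large noise entry. Our two conditions are
\begin{equation}\label{e:dim}
\frac{T\,h(a_T)}{S}\to0
\end{equation}
on the dimension, and
\begin{equation}\label{e:noise}
TS\,\Prob\big(\sigma^2Z^2>Sa_T,\ Z^2>S\big)\to0
\end{equation}
on the noise.

\begin{theorem}\label{t:main}
Let $\X$ be an EVM with standard noise and any $\alpha>0$.
\begin{enumerate}
\item[(a)] The Fr\'echet law \eqref{e:frechet} holds if and only if \eqref{e:dim} and \eqref{e:noise} hold. In that case
\begin{equation}\label{e:additive}
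\sup_{k\ge1}\frac{|\lambda_k-S\sigma^2_{(k)}|}{Sa_T}\toP0 .
\end{equation}
\item[(b)] Assume only \eqref{e:dim}. Then $\lambda_k/R_{(k)}\toP1$ for every fixed $k$. If moreover $\Hb$ is continuous on $(0,\infty)$, then
\begin{equation}\label{e:twoterm}
\sup_{x>0}\Big|\Prob(\lambda_k\le x)-e^{-\Psi(x)}\sum_{j=0}^{k-1}\frac{\Psi(x)^j}{j!}\Big|\to0 .
\end{equation}
\end{enumerate}
\end{theorem}

By \eqref{e:additive} and classical extreme value theory, in case (a) the vector $(\lambda_1,\dots,\lambda_k)/(Sa_T)$ converges in distribution to the $k$ largest points of the Poisson process whose intensity gives mass $x^{-\alpha/2}$ to $(x,\infty)$.

\begin{remark}\label{r:dim}
Condition \eqref{e:dim} holds whenever $T=O(S)$, since $h(a_T)\to0$. For $\alpha<2$ it always holds, because $Th(a_T)\to2/(2-\alpha)$ by Karamata's theorem. For $\alpha>2$ it says that $T=o(Sa_T)$.
\end{remark}

\begin{corollary}\label{c:threshold}
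Let the noise be standard and $T/S\to y\in(0,\infty)$. If $\alpha<2$, or if $\alpha=2$ and $\sigma$ has a pure power tail, then \eqref{e:frechet} holds. If $\alpha>2$, then \eqref{e:frechet} holds if and only if
\begin{equation}\label{e:simple}
T^2\,\Prob(Z^2>Sa_T)\to0 .
\end{equation}
For a pure power tail, \eqref{e:simple} is equivalent to \eqref{e:threshold}.
\end{corollary}

\begin{remark}
As $\alpha\to\infty$, condition \eqref{e:threshold} formally becomes $x^4\Prob(|Z|>x)\to0$. This is the condition for the Tracy--Widom law at constant volatility \cite{DY18}.
\end{remark}

\begin{remark}
Formula \eqref{e:twoterm} gives the limits at and beyond the threshold. Let $T/S\to y\in(0,\infty)$ and $\alpha>2$, and let $\Hb(a)\sim ca^{-\alpha/2}$ be continuous. Suppose that $\Prob(|Z|>x)\sim c_Zx^{-\beta}$ with $2<\beta\le\beta_*:=4\alpha/(\alpha+2)$. Then $\mu:=c_Z\Exp|\sigma|^\beta$ is finite, since $\beta_*<\alpha$. By dominated convergence, the second term of $\Psi(x)$ is asymptotic to $\mu TSx^{-\beta/2}$ when $x/S\to\infty$. For $\beta=\beta_*$ we obtain
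\[
\Prob(\lambda_1\le xSa_T)\to\exp\Big(-x^{-\alpha/2}-\mu\,c^{-\frac4{\alpha+2}}\,y^{\frac{\alpha-2}{\alpha+2}}\,x^{-\beta/2}\Big),
\]
and for $\beta<\beta_*$ we obtain $\Prob(\lambda_1\le x(\mu TS)^{2/\beta})\to\exp(-x^{-\beta/2})$.
\end{remark}

For proportional dimensions, the condition that is necessary for the first eigenvalue is sufficient for the whole upper tail of the spectrum.

\begin{theorem}\label{t:tail}
Let $\X$ be an EVM with standard noise and $T/S\to y\in(0,\infty)$, and assume \eqref{e:noise}. If $\alpha=2$, assume also that $\sigma$ has a pure power tail. Then for every sequence $1\le k_T=o(T)$
\[
\max_{k\le k_T}\Big|\frac{\lambda_k}{S\sigma^2_{(k)}}-1\Big|\toP0 .
\]
\end{theorem}

The proofs go as follows. Lemma \ref{l:kappa} gives
\begin{equation}\label{e:kappa}
\kappa(Sa)\le C\,T h(a)/S\qquad\text{for all }a>0,
\end{equation}
so that under \eqref{e:dim} the results of Section \ref{s:rows} replace eigenvalues by row lengths. Lemma \ref{l:jump} then describes the row lengths: for every $\tau>1$, all large $T$ and all $x>0$,
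\begin{equation}\label{e:jump}
\tau^{-1}\Psi(\tau x)\le N(x)\le\tau\Psi(x/\tau).
\end{equation}
Necessity comes from the bounds $\lambda_1\ge R_{(1)}$ and $\lambda_1\ge S^{-1}\Tr\X^*\X$. For Theorem \ref{t:tail} we apply Theorem \ref{t:comparison} along a geometric sequence of levels.

\subsection{Proof of Theorem \ref{t:main} and Corollary \ref{c:threshold}}

The following lemma does not require independent rows or standard noise. We will use it again in Section \ref{s:dep}.

\begin{lemma}\label{l:vol}
Let $\x_t=\sigma_t\z_t$ be adapted, with each pair $(\sigma_t,\z_t)$ distributed as $(\sigma,\z)$. Let $s_T>0$ and $b:=s_Ta_T$. Suppose that
\[
W:=\|\z\|^2/s_T\toP1,\qquad \|\BK(b)\|\toP0,\qquad N(xb)\to x^{-\alpha/2}\ \text{ for all }x>0 .
\]
Then $\sup_k|\lambda_k-s_T\sigma^2_{(k)}|/b\toP0$.
\end{lemma}

\begin{proof}
Condition \eqref{e:doubling} depends only on the law of one row, so it holds. Apply Theorem \ref{t:comparison} with $\kappa\to0$ so slowly that $\Prob(\Omega)\to1$. With probability tending to one $r=0$, and then $\sup_k|\lambda_k-R_{(k)}|\le\eps(R_{(1)}+b)$. The ratio $R_{(1)}/b$ is tight, as $\Prob(R_{(1)}>xb)\le N(xb)$. It remains to prove that $\max_t|R_t-s_T\sigma_t^2|/b\toP0$.

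For $x>0$, the probability that this quantity exceeds $2x$ is at most
\[
T\Prob\big(\sigma^2>xa_T,\ \sigma^2|W-1|>2xa_T\big)+T\Prob\big(\sigma^2\le xa_T,\ \sigma^2W>xa_T\big).
\]
For any $A>0$ the first term is at most $T\Hb(Aa_T)+T\Hb(xa_T)\Prob(|W-1|>2x/A)$, which tends to $A^{-\alpha/2}$. So the first term tends to zero. For any $\tau>1$ the second term is at most
\[
N(xb)-T\Hb(\tau xa_T)\Prob(W\ge1/\tau)\to x^{-\alpha/2}(1-\tau^{-\alpha/2}),
\]
so it tends to zero as well.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}(a)]
Assume \eqref{e:dim} and \eqref{e:noise}. By Lemma \ref{l:potter} and monotonicity, the second term of $\Psi(xSa_T)$ tends to zero for every $x>0$. Then \eqref{e:jump} gives $N(xSa_T)\to x^{-\alpha/2}$. By \eqref{e:kappa} we have $\kappa(Sa_T)\to0$, and $\|\z\|^2/S\toP1$ by the law of large numbers. Lemma \ref{l:vol} gives \eqref{e:additive}. Since $\sigma^2_{(1)}/a_T\tod\xi$, the law \eqref{e:frechet} follows.

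Conversely, assume \eqref{e:frechet}. From
\[
\Prob(\lambda_1\le xSa_T)\le\Prob(R_{(1)}\le xSa_T)\le e^{-N(xSa_T)}
\]
we get $\limsup N(xSa_T)\le x^{-\alpha/2}$. By \eqref{e:jump}, $\limsup\Psi(Sa_T)\le\tau^{1+\alpha/2}$ for every $\tau>1$. The first term of $\Psi(Sa_T)$ tends to $1$, so the second tends to $0$. This is \eqref{e:noise}.

To obtain \eqref{e:dim}, note that
\[
\frac{\lambda_1}{Sa_T}\ge\frac{\Tr\X^*\X}{S^2a_T}\ge\frac1S\sum_{t=1}^T\min\Big(\frac{\sigma_t^2}{a_T},1\Big)\min\Big(\frac{\|\z_t\|^2}{S},1\Big).
\]
The right side has mean $d_T=(1+o(1))Th(a_T)/S$ and variance at most $d_T/S$. If $d_T\ge d>0$ along a subsequence, then $\Prob(\lambda_1\le dSa_T/2)\le4/(dS)\to0$ along it. This contradicts $\Prob(\xi\le d/2)>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}(b)]
Fix $m$ and choose $0<\eta<1$ with $(2\eta)^{-\alpha/2}>m$. For large $T$,
\[
N(\eta Sa_T)\ge T\Hb(2\eta a_T)\,\Prob(\|\z\|^2\ge S/2)>m,
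\]
so $b_m\ge\eta Sa_T$. The function $\kappa$ is non-increasing and $h(\eta a)\le h(a)/\eta$. Hence \eqref{e:kappa} and \eqref{e:dim} give $\kappa(b_m)\to0$, and $\lambda_k/R_{(k)}\toP1$ by Theorem \ref{t:criterion}.

Let $\pi_k(\mu):=e^{-\mu}\sum_{j<k}\mu^j/j!$. The number of rows with $R_t>x$ is binomial with mean $N(x)$. Therefore $\Prob(R_{(k)}\le x)-\pi_k(N(x))\to0$ uniformly in $x$: along any sequence on which $N(x)$ converges in $[0,\infty]$, the two terms have the same limit. For every $\tau>1$ we thus have, uniformly in $x$,
\[
\pi_k(N(x/\tau))-o(1)\le\Prob(\lambda_k\le x)\le\pi_k(N(\tau x))+o(1).
\]
Suppose that $\Hb$ is continuous. By \eqref{e:jump} and Lemma \ref{l:potter}, the ratios $N(\tau^{\pm1}x)/\Psi(x)$ are as close to $1$ as we wish, uniformly in $x$, when $\tau$ is close to $1$ and $T$ is large. Since $\pi_k(\mu)$ is uniformly continuous as a function of $\log\mu$, we obtain \eqref{e:twoterm}.
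\end{proof}

\begin{proof}[Proof of Corollary \ref{c:threshold}]
By Remark \ref{r:dim}, \eqref{e:frechet} is equivalent to \eqref{e:noise}. Lemma \ref{l:uniform} with $a=a_T$ shows that each of the stated conditions implies \eqref{e:noise}. Conversely, for large $T$ the left side of \eqref{e:noise} is at least $TS\,\Hb(1)\Prob(Z^2>Sa_T)$, so \eqref{e:noise} implies \eqref{e:simple}. For a pure power tail, $\sqrt{Sa_T}$ is asymptotic to a constant times $T^{(\alpha+2)/(2\alpha)}$. As $\Prob(|Z|>x)$ is monotone, \eqref{e:simple} is then equivalent to \eqref{e:threshold}.
\end{proof}

\subsection{Proof of Theorem \ref{t:tail}}

\begin{proof}
Fix $0<\eps<1/10$ and an integer $k_0\ge1$. For $k\le2k_0$ the claim follows from \eqref{e:additive}, because $\sigma^2_{(k)}/a_T$ converges in distribution to a positive random variable.

For larger $k$, put $m_i:=k_0(1+\eps)^i$ for those $i\ge0$ with $m_i\le2k_T$, and let $B_i:=Sa_{T/m_i}$. The numbers $a_{T/m_i}$ are at most $a_T$ and tend to infinity uniformly in $i$. Lemma \ref{l:uniform} applies, since \eqref{e:noise} implies \eqref{e:simple}. Together with \eqref{e:jump} and regular variation, it gives
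\[
N(B_i)\sim T\Hb(B_i/S)\sim m_i\qquad\text{uniformly in }i .
\]
For $0<\rho<\min(1,\alpha/2)$ we have $h(a)\le a^{-\rho}\Exp|\sigma|^{2\rho}$. Also $a_n\ge n^{1/\alpha}$ for large $n$. So \eqref{e:kappa} gives $\kappa(B_i)\le C(m_i/T)^{\rho/\alpha}$, which tends to zero uniformly in $i$.

Let $r^{(i)}$ be the integer given by Theorem \ref{t:comparison} at level $B_i$, with $\kappa=\kappa(B_i)$. Let $E$ be the event that for every $i$ we have $r^{(i)}\le\eps m_i$, and both $\#\{t:R_t>B_i\}$ and $\#\{t:S\sigma_t^2>B_i\}$ are within $\eps m_i$ of $m_i$. By the inequalities of Markov and Chebyshev, for large $T$
\[
\Prob(E^c)\le C_\eps\sum_i\Big[\Big(\frac{m_i}{T}\Big)^{\rho/\alpha}+\frac1{m_i}\Big]
\le C'_\eps\Big[\Big(\frac{k_T}{T}\Big)^{\rho/\alpha}+\frac1{k_0}\Big],
\]
where the constants do not depend on $k_0$. On $E$, \eqref{e:comparison} gives
\[
\lambda_k\le(1+2\eps)B_i\ \text{ if }k>(1+2\eps)m_i,\qquad
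\lambda_k\ge(1-2\eps)B_i\ \text{ if }k\le(1-2\eps)m_i,
\]
and the same bounds hold for $S\sigma^2_{(k)}$.

Given $2k_0\le k\le k_T$, take the largest $i$ with $(1+2\eps)m_i<k$ and the smallest $j$ with $(1-2\eps)m_j\ge k$. Both belong to our range of indices, and $m_j/m_i=1+O(\eps)$. By regular variation, $B_i/B_j=1+O(\eps)$ for large $T$, uniformly in $k$. On $E$, both $\lambda_k$ and $S\sigma^2_{(k)}$ lie in $[(1-2\eps)B_j,(1+2\eps)B_i]$, so their ratio is $1+O(\eps)$. We let $T\to\infty$, then $k_0\to\infty$, then $\eps\to0$.
\end{proof}

\section{Dependent volatility and correlated stocks}\label{s:dep}

In market data, large volatilities come in clusters and respond to past returns. To allow for both effects, we drop the independence of the rows in Definition \ref{d:model}. We call the volatility \emph{predictable} if there is a filtration for which $\sigma_t$ is $\mathcal F_{t-1}$-measurable and distributed as $\sigma$, while $\z_t$ is $\mathcal F_t$-measurable, independent of $\mathcal F_{t-1}$ and distributed as $\z$. No mixing is assumed.

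\begin{theorem}\label{t:leverage}
Let the volatility be predictable, and assume one of the following.
\begin{enumerate}
\item[(a)] The noise is standard, \eqref{e:dim} and \eqref{e:noise} hold, and $s_T:=S$.
\item[(b)] The matrix $\BC:=\Exp\z\z^*$ is finite and $s_T:=\Tr\BC>0$. The variable $W:=\|\z\|^2/s_T$ tends to $1$ in probability and is bounded in $L^p$ for some $p>\alpha/2$. Finally, $Th(a_T)\|\BC\|/s_T\to0$.
\end{enumerate}
Then
\[
\sup_{k\ge1}\frac{|\lambda_k-s_T\sigma^2_{(k)}|}{s_Ta_T}\toP0 .
\]
\end{theorem}

\begin{proof}
We check the hypotheses of Lemma \ref{l:vol}. In case (a), the hypotheses on $W$ and $N$ involve only one row, and were verified in the proof of Theorem \ref{t:main}. Lemma \ref{l:kappa}, applied conditionally on $\mathcal F_{t-1}$, gives $\Exp\|\BK(Sa_T)\|\le CTh(a_T)/S\to0$.

In case (b), take $\alpha/2<\gamma<p$. By Lemma \ref{l:potter}, for fixed $x>0$ the variables $T\Hb(xa_T/W)$ are bounded by $C\max(1,W)^\gamma$, so they are uniformly integrable. They tend to $x^{-\alpha/2}$ in probability, and hence $N(xs_Ta_T)\to x^{-\alpha/2}$. The $t$th term of $\BK(s_Ta_T)$ has norm at most $\min(\sigma_t^2\|\BC\|/(s_Ta_T),1)$. Thus for every $A\ge1$
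\[
\Exp\|\BK(s_Ta_T)\|\le A\,\frac{\|\BC\|}{s_T}\,Th(a_T)+T\Hb(Aa_T)\to A^{-\alpha/2},
\]
and we let $A\to\infty$.
\end{proof}

\begin{remark}
Under Theorem \ref{t:leverage}, $\lambda_1/(s_Ta_T)$ has the same limits in distribution as $\max_t\sigma_t^2/a_T$. If $(\sigma_t^2)$ is stationary with extremal index $\vartheta>0$, the limiting c.d.f.\ is $\exp(-\vartheta x^{-\alpha/2})$. For example, with standard noise, a stationary causal solution of $\sigma_{t+1}^2=1+g(Z_{t,1})\sigma_t^2$, $g\ge0$, is predictable provided that its tail is regularly varying; see \cite{Gol91} for conditions. An asymmetric $g$ models the leverage effect.
\end{remark}

\begin{remark}
Case (b) contains the Fr\'echet part of \cite[Theorem 3.1]{DXYZ23}. When $\alpha>2$ and $s_T$ is comparable to $T$, its last condition reads $\|\BC\|=o(a_T)$. Under the other assumptions of (b), population eigenvalues of this size leave no trace in the top of the spectrum at leading order.
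\end{remark}

\section{Appendix}

\begin{lemma}\label{l:potter}
For every $\gamma>\alpha/2$ there is $C_0$ such that
\begin{equation}\label{e:potter}
\Hb(\eta a)\le C_0\eta^{-\gamma}\Hb(a)\qquad\text{for all }a>0,\ 0<\eta\le1 .
\end{equation}
If $\Hb$ is continuous on $(0,\infty)$, then $\sup_{a>0}\Hb(\eta a)/\Hb(a)\to1$ as $\eta\uparrow1$. The same bounds hold for $N$ and for each of the two terms of $\Psi$, uniformly in $T$ and in the noise.
\end{lemma}

\begin{proof}
Potter's bounds give $a_*>0$ such that \eqref{e:potter} holds with constant $2$ when $\eta a\ge a_*$. For all $a>0$ we have $\Hb(\max(a,a_*))\le\Hb(a)\le\Hb(\max(a,a_*))/\Hb(a_*)$. So $C_0=2/\Hb(a_*)$ works.

The second assertion holds near $0$ because $\Hb(0+)>0$, near infinity by regular variation and monotonicity, and on compact intervals by uniform continuity. Finally, $N$ and both terms of $\Psi$ have the form $x\mapsto\int\Hb(x/w)\,\mu(dw)$ for a finite measure $\mu$ on $(0,\infty)$, and both bounds can be integrated.
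\end{proof}

\begin{lemma}\label{l:kappa}
For standard noise there is $C$, depending only on the law of $Z$, such that for all $w\ge0$
\[
\Big\|\Exp\Big[\min\Big(\frac{w\|\z\|^2}{S},1\Big)\frac{\z\z^*}{\|\z\|^2};\ \z\ne0\Big]\Big\|\le\frac{C\min(w,1)}{S}.
\]
In particular, \eqref{e:kappa} holds.
\end{lemma}

\begin{proof}
The matrix is at most $(w/S)\Exp\z\z^*=(w/S)\BI$. Choose $A$ with $\Exp\min(Z^2,A)\ge3/4$. Chebyshev's inequality for the truncated squares gives $\Prob(\|\z\|^2<S/2)\le16A^2/S$. For a unit vector $\bw$ it follows that
\[
\Exp\Big[\frac{\langle\z,\bw\rangle^2}{\|\z\|^2};\ \z\ne0\Big]\le\frac2S\,\Exp\langle\z,\bw\rangle^2+\frac{16A^2}{S}=\frac{2+16A^2}{S}.
\]
This proves the bound. To obtain \eqref{e:kappa}, take $w=\sigma^2/a$ and average over $\sigma$.
\end{proof}

The next lemma combines the ideas of Breiman's lemma \cite{Bre65} and of the one-large-jump principle for sums (see \cite{Nag79}). It needs no regularity of the tail of $Z$.

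\begin{lemma}\label{l:jump}
For standard noise and every $\tau>1$, the bounds \eqref{e:jump} hold for all large $T$ and all $x>0$.
\end{lemma}

\begin{proof}
We may assume $\tau<2$. Let $Z_1,\dots,Z_S$ be the coordinates of $\z$, and put
\[
Y_s:=Z_s^2/S,\qquad W:=\sum_sY_s,\qquad U:=\sum_sY_s\one_{\{Y_s\le1\}},\qquad J:=\#\{s:Y_s>1\}.
\]
Since $\Exp Z^2=1$, we have $\Exp J=S\Prob(Z^2>S)\to0$, and both $W$ and $U$ tend to $1$ in probability. Moreover $U+J=\sum_s\min(Y_s,1)$ satisfies $\Exp e^{U+J}\le e^{e-1}$, so all moments of $U$ and $J$ are bounded.

Let $f(w):=T\Hb(x/(Sw))$ for $w>0$, and $f(0):=0$. This function is non-decreasing, and
\[
N(x)=\Exp f(W),\qquad \Psi(x/w)=f(w)+S\,\Exp[f(wY_1);Y_1>1].
\]
All error terms below are uniform in $x$. Keeping only the events $J=0$ and $J=1$, we get
\[
N(x)\ge f(1/\tau)\,\Prob(W\ge1/\tau,J=0)+S\,\Exp[f(Y_1);Y_1>1]\,\Prob(J=0)\ge(1-o(1))\Psi(\tau x).
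\]

For the upper bound, \eqref{e:potter} gives $f(wv)\le C_0v^\gamma f(w)$ for $v\ge1$. So if $V\ge0$ has bounded moments of all orders and $\Prob(V>\tau)\to0$, then
\begin{equation}\label{e:fV}
\Exp f(wV)\le(1+o(1))f(\tau w)\qquad\text{uniformly in }w>0 .
\end{equation}
Taking $V=U$ and $w=1$ gives $\Exp[f(W);J=0]\le(1+o(1))f(\tau)$.

Now let $U'$ and $J'$ be defined as $U$ and $J$ without the first coordinate. Put $A:=2/(\tau-1)$ and $V:=1+J'+U'/A$. Then $V$ is independent of $Y_1$ and tends in probability to $(1+\tau)/2<\tau$, so \eqref{e:fV} applies. If $Y_1$ is the largest of the $Y_s$, then $W\le Y_1(1+J')+U'\le\max(Y_1,A)V$. By exchangeability,
\begin{align*}
\Exp[f(W);J\ge1]&\le S\,\Exp\big[f(\max(Y_1,A)V);Y_1>1\big]\\
&\le(1+o(1))\Big(S\,\Exp[f(\tau Y_1);Y_1>1]+f(\tau A)\,\Exp J\Big).
\end{align*}
The last term is $o(f(\tau))$. Adding the two cases, we obtain $N(x)\le(1+o(1))\Psi(x/\tau)$.
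\end{proof}

\begin{lemma}\label{l:uniform}
Let the noise be standard and $T/S\to y\in(0,\infty)$. Suppose that $\alpha<2$, or that $\alpha=2$ and $\sigma$ has a pure power tail, or that $\alpha>2$ and \eqref{e:simple} holds. Then
\[
\Lambda(a):=\frac{S\,\Prob(\sigma^2Z^2>Sa,\ Z^2>S)}{\Hb(a)}=\frac{\Psi(Sa)}{T\Hb(a)}-1
\]
tends to zero uniformly for $1\le a\le a_T$.
\end{lemma}

\begin{proof}
In the first two cases \eqref{e:potter} holds with $\gamma=1$. For $\alpha=2$ this is because $\Hb(a)$ is comparable to $\min(1,1/a)$. Conditioning on $Z$ gives $\Lambda(a)\le C_0\Exp[Z^2;Z^2>S]\to0$.

Let $\alpha>2$, and choose $p$ with $2\alpha/(\alpha+2)<p<\alpha/2$. Put $q(x):=\Prob(Z^2>x)$ and $\omega_n:=S_na_n$. The sequence $\omega_n\sim na_n/y$ is regularly varying with index $1+2/\alpha>2/p$, and \eqref{e:simple} says that $q(\omega_n)=o(n^{-2})$.

For $S\le x\le\omega_T$, let $n\le T$ be the largest index with $\omega_n\le x$. Then $n\to\infty$ uniformly in $x$, and $x\le2\omega_n$ for large $T$. Potter's bounds give $(T/n)^2\le C(\omega_T/x)^p$. Since $q$ is monotone, there is a sequence $\eps_T\to0$ such that
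\[
q(x)\le\eps_TT^{-2}\max\big(1,(\omega_T/x)^p\big)\qquad\text{for all }x\ge S .
\]
We split according to whether $\sigma^2>a$, and use this bound with $x=Sa/\sigma^2$ when $0<\sigma^2\le a$. For $1\le a\le a_T$ we get
\[
\Prob(\sigma^2Z^2>Sa,\ Z^2>S)\le\Hb(a)q(S)+\eps_TT^{-2}(a_T/a)^p\big(1+\Exp|\sigma|^{2p}\big).
\]
As $p<\alpha/2$, the moment is finite, and Potter's bounds give $(a_T/a)^p\le CT\Hb(a)$ in this range. Therefore $\Lambda(a)\le Sq(S)+C\eps_TS/T\to0$.
\end{proof}

\end{document}
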